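# A nearly tight lower bound for the Contraction-Expansion algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Contraction-Expansion algorithm (CE) of Gauthier, Desrosiers, and Lübbecke solves the minimum cost flow problem on $n$ nodes and $m$ arcs by canceling minimum mean cycles of a contracted network. Its published analysis gives $O(m^2n)$ cancellations, as for the minimum mean cycle-canceling algorithm. We show that this bound does not hold. For all large $n$ and $n\le m\le n^2$, we construct a network and a starting solution on which CE performs $\Omega(m^2n^2)$ cancellations. The result covers the three published end-phase markers and every expansion scheme that, like those of CE, hides only free arcs and hides none after the first $n$ iterations of a phase. With pricing by Karp's algorithm, the running time is $\Omega(m^3n^3)$ instead of the claimed $O(m^3n^2)$. For nested schemes, in which the hidden set never gains an arc during a phase, we prove a nearly matching bound of $O(m^2n^2\log n)$ cancellations. For these schemes, the worst case becomes $\Theta(m^2n)$ if each phase must divide the optimality parameter by $n$.

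**Keywords:** Network flow problem, contracted network, minimum mean cycle, lower bound, complexity analysis

## 1 Introduction

The worst case of the minimum mean cycle-canceling algorithm (MMCC) is well understood. Goldberg and Tarjan (1989) prove that the algorithm is strongly polynomial, and Radzik and Goldberg (1994) establish a tight bound of $\Theta(m^2n)$ cancellations. Each cancellation, however, requires an expensive pricing step.

Gauthier et al. (2017) reduce this expense with the Contraction-Expansion algorithm (CE). A phase of CE contracts the free arcs and then gradually expands the network, until the optimality parameter has made a prescribed jump. The proof of their Proposition 13 bounds a phase by $O(m)$ cancellations. Their Theorem 1 combines this with $O(mn)$ phases to obtain $O(m^2n)$ cancellations and $O(m^3n^2)$ time. They also propose other expansion schemes and end-phase markers, which raises the question of how far such choices can improve the bound.

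This paper shows that no expansion scheme even attains it. With any of the published markers, CE needs $\Omega(m^2n^2)$ cancellations in the worst case, a factor $n$ more than MMCC. If every phase must instead reduce the parameter by a fixed fraction $\gamma\ge 1/n$, the lower bound is $\Omega(m^2n/\gamma)$. For nested schemes, both bounds are tight within a factor $O(\log n)$. The cause is the contraction that opens a phase: one cancellation on the contracted network can undo progress that takes $\Omega(mn)$ cancellations to recover.

Some ingredients are known. Our ladders adapt the bad networks of Zadeh (1972) for shortest augmenting paths. Pushing flow back and forth through a subnetwork, by means of arcs with geometrically decreasing costs, comes from the lower bounds for MMCC (Radzik and Goldberg 1994; Cornelissen and Manthey 2020). The new ingredient is a mechanism by which contraction repeats the work of an entire cost scale $\Theta(n)$ times, whatever the expansion scheme does. The upper bound adapts the arguments of Goldberg and Tarjan (1989) and Radzik and Goldberg (1994).

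Section 2 states the algorithm. Section 3 builds the network and Section 4 determines how CE behaves on it. Section 5 derives the bounds and locates the gap in the published analysis. Section 6 concludes.

The results concern the worst case, and the constants are large and not optimized. They do not conflict with the speedups that Gauthier et al. observe on benchmarks. We do not treat their optional heuristic for canceling loops.

## 2 Network problem

We minimize $\mathbf c^\intercal\mathbf x$ subject to flow conservation and finite bounds $\mathbf 0\le\mathbf x\le\mathbf u$, on a network with $n$ nodes and $m$ arcs. An arc is *empty* at its lower bound, *saturated* at its upper bound, *restricted* in either case, and *free* otherwise. The set of free arcs is $F(\mathbf x)$.

### 2.1 Residual and contracted networks

The residual network $G(\mathbf x)$ contains each unsaturated arc at its cost, and the reverse of each nonempty arc at the opposite cost. Paths and cycles in $G(\mathbf x)$ are simple and directed. The two residual arcs of a single arc do not count as a cycle. The *gain* of an arc, path, or cycle is minus its cost. To *cancel* a cycle is to send the largest feasible amount, the *step*, around it.

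Let $P\subseteq F(\mathbf x)$ be a forest. Its arcs are *hidden* and all others are *visible*. Residual arcs inherit these attributes. In particular, restricted arcs are always visible. The *rate* of a cycle is its gain divided by its number of visible arcs.

The pricing problem of CE chooses potentials that give hidden arcs reduced cost zero and contracts the trees of $P$. It finds a cycle of minimum mean reduced cost $\mu_H$ in the contracted network, and extends it through the trees to a cycle of $G(\mathbf x)$.

**Proposition 1** *If some cycle has positive gain, the pricing problem returns a cycle of maximum rate, and this rate is $-\mu_H$.*

**Proof.** The visible arcs of any cycle form a closed walk of the same cost in the contracted network. The mean cost of this walk is at least $\mu_H$, with equality for the returned cycle. □

### 2.2 Expansion schemes and end-phase markers

Figure 1 restates CE (Gauthier et al. 2017, Figure 14) in terms of rates. The *threshold* $\hat\varepsilon$ is $-\hat\mu$ in their notation.

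```
x := a feasible solution;  ε̂ := largest absolute arc cost
repeat the following phase
    eliminate the cycles of free arcs from x
    for count = 1, 2, ...
        P := F(x)                              if count = 1
        P := forest in F(x) set by the scheme  if 2 ≤ count ≤ n
        P := ∅                                 if count > n
        if no cycle has positive gain, stop
        cancel a cycle W of maximum rate ε
        if ε ≤ (1 − γ) ε̂, set ε̂ := ε and end the phase
```

Figure 1: The Contraction-Expansion algorithm

**Definition 1** *An* expansion scheme *is any rule that selects a forest $P\subseteq F(\mathbf x)$ in iterations $2,\dots,n$ of each phase. It is* nested *if each such forest is contained in the preceding one.*

The published schemes are nested if an arc made visible stays visible for the rest of the phase, as their analysis assumes. Read literally, their update formulas allow such an arc to be hidden again. Our lower bound covers both readings.

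**Definition 2** *The* published markers *set the jump $\gamma$ to $1/|W|$, to the reciprocal of the largest cycle length seen in the phase, or to $1/n$. A* fixed marker *uses one number $\gamma\in(0,1)$ throughout the run.*

The published markers are those of Gauthier et al. (2017, inequality (18)). All three satisfy $1/n\le\gamma\le1/|W|$.

## 3 Network construction

The parameters are positive integers $p,r,R,S,K$, with $p$ and $R$ odd. We put

$$q=r^2,\qquad L=15000\,p,\qquad U=pq,\qquad \kappa_i=60K^{S-i}\quad(0\le i\le S),$$

and require

$$r\le p,\qquad R\le p,\qquad q\ge25L,\qquad S\le q/2,\qquad K\ge1000. \tag{1}$$

Unless stated otherwise, arcs have cost zero and start empty. A *wide* arc has capacity $2M$ and initial flow $M$, where the integer $M$ exceeds the total capacity of the arcs that are not wide. The wide arcs will form a forest, so they are free in every feasible solution. A *cable* is a path of wide arcs. Supplies and demands are those of the initial flow.

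A *crossing* of a subnetwork with two terminals is a residual path inside it from one terminal to the other. It is *forward* if it starts at the first terminal, and *backward* otherwise.

### 3.1 Bundles and motors

A *grid* from $o$ to $o'$ has inner nodes $o_1,\dots,o_r,o'_1,\dots,o'_r$. It has *fan arcs* $(o,o_i)$ and $(o'_i,o')$, and some of the $q$ possible *middle arcs* $(o_i,o'_j)$. We use two kinds.

- A *unit grid* has all $q$ middle arcs, of capacity 1, and fan arcs of capacity $r$.
- A *bundle* has wide fan arcs and middle arcs $e_1,e_2,\dots$ with gains $\lambda_1>\lambda_2>\dots>0$.

Every crossing of a grid has at least three arcs. A unit grid with an integer flow has a three-arc forward crossing unless it is saturated, and a three-arc backward crossing unless it is empty.

A bundle is *ordered* if, for some index, all earlier middle arcs are saturated and all later ones are empty. Its *direct* forward crossing is the three-arc path through the first unsaturated middle arc. Its direct backward crossing is the three-arc path through the last nonempty one.

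**Proposition 2** *An ordered bundle contains no cycle of positive gain. In each direction, the direct crossing has strictly larger gain than any other. If the direct forward crossing uses $e_i$, every other forward crossing has gain at most $\lambda_{i+1}$.*

**Proof.** Let $e_i$ be the first unsaturated or the last nonempty middle arc. Middle arcs usable forward have index at least $i$, and those usable backward have index at most $i$. Subtract $\lambda_i$ from the gain of every middle arc, so that no residual arc has positive gain. This preserves the gains of cycles and shifts those of all crossings in a given direction equally. A forward crossing that is not direct through $e_i$ uses some arc of index above $i$ forward. Similarly, a backward crossing that is not direct through $e_i$ uses some arc of index below $i$ backward. The claims follow. □

A *motor* consists of 60 identical bundles in series, followed by a cable of $L-180$ arcs. A *stage* is a set of 60 middle arcs with the same index. Its gain is their total gain, and its capacity is their common capacity. A crossing of a motor is direct if it is direct in each bundle.

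Every crossing of a motor has at least $L$ arcs, and a direct one has exactly $L$. If no middle arc is free, every crossing contains at least 60 restricted arcs.

### 3.2 Ladders

A *ladder* from $s$ to $t$ with *poles* $\alpha,\beta$ has nodes $s=s_1,s_2,\dots$ and $t=t_1,t_2,\dots$, one pair for each *rung*. Its arcs are as follows.

- For $j\ge2$, there is a directed path from $s_{j-1}$ to $s_j$ and one from $t_j$ to $t_{j-1}$. Each is called *link* $j$, and all links have the same length. The links form the *source rail* and the *sink rail*.
- Rung $j$ has two *taps*. They are $(s_j,\alpha)$ and $(\beta,t_j)$ for odd $j$, and $(s_j,\beta)$ and $(\alpha,t_j)$ for even $j$.
- A ladder *with ticks* also has the arc $(s_j,t_j)$, called *tick* $j$, for each $j\ge2$.

Taps and ticks have a common capacity. The capacity of link $j$ is the total capacity of the taps and ticks leaving the source rail at rungs $j$ and above.

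**Proposition 3** *Join the poles by a subnetwork that meets the ladder nowhere else. Suppose that the taps and ticks below rung $j$ are saturated and those above it are empty. Then every forward crossing contains the links up to $j$ of both rails. Moreover, one of the following holds:*

- *it also contains a link $j+1$, which is empty;*
- *the rest of it is tick $j$;*
- *the rest of it consists of the two taps of rung $j$ and a path between the poles that avoids the rails.*

**Proof.** Residual arcs leave the source rail, or enter the sink rail, only at rungs $j$ and above. The first exit from the source rail and the last entry into the sink rail give the first claim.

By flow conservation, the links above $j$ are empty. The source rail above rung $j$ can thus be entered only through link $j+1$, and the sink rail above rung $j$ can be left only through link $j+1$. A crossing containing neither link avoids both parts. It leaves the source rail at $s_j$, having visited all lower nodes of that rail, and it enters the sink rail only once, at $t_j$. □

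The *core* is a ladder from $a$ to $b$ with $p$ rungs, link length 60, tap capacity $q$, and no ticks, together with a unit grid from its first pole to its second. It is in *state* $\tau$, $0\le\tau\le U$, if it carries an integer flow of value $\tau$ in which both taps of each rung $j$ carry

$$\min\{q,\max\{0,\tau-(j-1)q\}\}.$$

For $\tau<U$, the *current rung* is $\lfloor\tau/q\rfloor+1$. A forward crossing is *regular* if it uses the two taps of the current rung and no other tap.

**Proposition 4** *Let the core be in state $\tau<U$ with current rung $j$. Regular crossings exist, and the shortest have $120(j-1)+5$ arcs. Each has residual capacity 1 and leads to state $\tau+1$. Every other forward crossing contains an empty link and has at least $120(j-1)+60$ arcs. In state $U$, all arcs of the core are saturated.*

**Proof.** The unit grid carries $\tau-(j-1)q<q$ if $j$ is odd, and $jq-\tau>0$ if $j$ is even. It therefore has a three-arc crossing in the direction needed by rung $j$. The links up to $j$ are unsaturated. Every regular crossing uses a middle arc, so its residual capacity is 1. Proposition 3 gives the claim about other crossings. In state $U$ the taps and links are saturated, and the grid carries $q$ because $p$ is odd. □

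**Remark** Reversing an arc of cost zero and replacing its flow $x$ by $u-x$ changes neither the residual network nor the free arcs. Under this operation, a saturated ladder from $s$ to $t$ becomes an empty ladder from $t$ to $s$ with its poles exchanged. Likewise, a saturated core becomes an empty core from $b$ to $a$.

### 3.3 The complete network

The network has six parts.

1. The *core*, from $a$ to $b$.
2. The *battery*, a bundle from $y$ to $z$ with middle arcs $e_1,\dots,e_S$, where $e_i$ has gain $\kappa_i$ and capacity $U$. Four *diodes* $(a,z),(b,z),(y,a),(y,b)$ of capacity $U$ attach it to the core.
3. The *winding motor*, from $z$ to $y$. For $1\le i\le S$, its stage $i$ has gain $120\kappa_i$ and capacity $U$.
4. The *clock*, a ladder with ticks from $s$ to $t$. It has poles $a',b'$, $R$ rungs, link length $\ell=\lfloor L/(4R)\rfloor\ge60$, and tap capacity $U$. Cables of $L$ arcs join $a'$ to $a$ and $b'$ to $b$.
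5. Two *drive motors*, one from $t$ to $s$ for odd indices and one from $s$ to $t$ for even indices. For each $i\le S$ of its parity, a drive motor has a *starting stage* of gain $60\kappa_i$ and capacity $U$. If $R>1$, it also has a *main stage* of gain $4\kappa_i$ and capacity $2U(R-1)$.
6. The *primer*, a separate component made of a unit grid from $o$ to $o'$ and an arc $(o',o)$ of gain $\kappa_0$ and capacity $q$.

The network has integer data and no parallel or antiparallel arcs. Its largest absolute cost is $\kappa_0$. The number of nodes and the number of arcs other than middle arcs are each at most $5.5L+500p\le6L$. There are 183 grids. Hence

$$L\le n\le6L,\qquad q\le m\le184q,\qquad q\ge4n+3. \tag{2}$$

## 4 Behavioral study

We first describe a sequence of cancellations, and then prove that CE must follow it. Informally, each contraction makes CE empty a battery arc. Refilling that arc forces $U$ single units through the core. One long cycle then ends the phase and triggers the next contraction.

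### 4.1 The sequence of cancellations

The sequence saturates the primer in $q$ unit steps and continues with rounds $1,\dots,S$. Before round $i$, the battery arcs and stages with indices below $i$ are saturated, and the others are empty. The diodes are empty. The clock and the core are empty if $i$ is odd and saturated if $i$ is even.

Fix a round $i$ and write $\kappa=\kappa_i$. The drive motor of its parity is *active*, and the other is *idle*. By the remark in Section 3.2, we may assume that the clock is empty from $s$ to $t$ and that the active motor goes from $t$ to $s$. The round uses the cycles of Table 1, in which all motors and the battery are crossed directly.

Table 1: The cycles of round $i$

| Cycle | Route | Gain | Step |
|---|---|---|---|
| Winding | Battery and winding motor, both forward | $121\kappa$ | $U$ |
| Tick $j$ | Active motor, rails up to rung $j$, tick $j$ | $4\kappa$ | $U$ |
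| Charging $j$ | Active motor, rails up to rung $j$, its taps, the two cables, and $a\to z\rightsquigarrow y\to b$ backward through $e_i$ | $59\kappa$ if $j=1$, else $3\kappa$ | $U$ |
| Discharging | $b\to y\rightsquigarrow z\to a$ forward through $e_i$, then a regular crossing of the core | $\kappa$ | $1$ |

The round starts with the winding cycle. Then, for $j=1,\dots,R$, it cancels tick cycle $j$ (if $j\ge2$), charging cycle $j$, and $U$ discharging cycles. The discharging cycles saturate the core. We then exchange the names $(a,a')$ and $(b,b')$, which preserves the set of diodes. The core is thus again empty from $a$ to $b$, and the next tap of the source rail again leads to $a'$.

The capacities give the steps in Table 1 and the following states.

**(A)** Just before charging cycle $j$, the clock taps below rung $j$ and the ticks up to rung $j$ are saturated. Its other taps and ticks are empty. Each link $j'\le j$ carries $2U(j-j')+U$ out of $2U(R-j'+1)$, so it is free. If $j\ge2$, the main stage has the same flow and capacity as link 2, so it is also free. The diodes and the core are empty, and $e_i$ is saturated.

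**(B)** After charging cycle $j$ and $\tau$ discharging cycles, the clock taps and ticks are saturated up to rung $j$ and empty above it. The core is in state $\tau$ and $e_i$ carries $\tau$. The diodes $(a,z)$ and $(y,b)$ carry $U-\tau$, and the other two are empty.

The round saturates the clock and all stages of index $i$. Since $R$ is odd, it ends in the state required for round $i+1$. All bundles remain ordered, and the only stage that is ever free is the current main stage.

The free arcs form a forest throughout. Indeed, no grid has two free middle arcs. There is no free path across a unit grid, the idle motor, or the winding motor, and the taps and ticks of the clock are never free. The core has at most two free taps, which meet different rails and different poles. Finally, only the diodes $(a,z)$ and $(y,b)$ can be free at the same time. This leaves no undirected cycle of free arcs. Thus all solutions in the sequence are basic, and the elimination step of Figure 1 does nothing.

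### 4.2 Solutions of the pricing problem

We use three observations about round $i$.

- A cycle of positive gain lies neither in a bundle nor in the saturated primer. It therefore meets the battery and each motor in one crossing or in no arc, and its gain is the sum of the gains of these crossings.
- Backward crossings have negative gain. Forward crossings whose direct counterparts belong to later rounds contribute at most $(1+120+60+60)\kappa/K<\kappa/4$ in total.
- While the diodes are empty, a cycle that crosses the battery forward must leave $z$ through the winding motor. Every cycle of positive gain then crosses a motor.

**Proposition 5** *At the start of a round, with $P=\emptyset$, the winding cycle is the unique cycle of maximum rate. Its rate is $121\kappa/(L+3)$.*

**Proof.** Every cycle has gain below $182\kappa$. A cycle crossing at least two motors therefore has rate below $91\kappa/L$. A cycle crossing exactly one has gain at most $120\kappa$, unless it crosses both the winding motor and the battery forward. Since $120/L<121/(L+3)$, only cycles of this last kind can be optimal. Among them, the winding cycle has strictly the largest gain and no more arcs than any other. □

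**Proposition 6** *When tick cycle $j$ is due and $P=\emptyset$, it is the unique cycle of maximum rate. Its rate is*

$$\frac{4\kappa}{L+2\ell(j-1)+1}\ \ge\ \frac{8\kappa}{3L}.$$

**Proof.** The denominator is the length of the tick cycle and is at most $3L/2$. A cycle that does not cross the active motor forward has rate below $\kappa/(4L)$. One that crosses it forward and also crosses another motor has rate below $4.25\kappa/(2L)$. Both bounds are smaller than $8\kappa/(3L)$.

Every remaining cycle has gain at most $4\kappa$, with equality only if it crosses the active motor directly. By Proposition 3, its path from $s$ to $t$ has at least $2\ell(j-1)+1$ arcs, with equality only for the path through tick $j$. □

**Proposition 7** *In state (A), with $P=F(\mathbf x)$, charging cycle $j$ is the unique cycle of maximum rate. Its rate is at least $3\kappa/5$.*

**Proof.** Put $(D,f)=(60,60)$ if $j=1$, and $(D,f)=(4,0)$ otherwise. A forward crossing of the active motor has gain at most $D\kappa$ and at least $f$ visible arcs. The direct crossing attains both values. The other visible arcs of the charging cycle are two taps, two diodes, and $e_i$. Its rate is therefore $(D-1)\kappa/(f+5)$, that is, $59\kappa/65$ or $3\kappa/5$.

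A cycle that does not cross the active motor forward has rate below $\kappa/4$. Consider one that does. If it also crosses another motor or contains an empty link of the clock, its rate is below

$$\frac{(D+1/4)\kappa}{f+60},$$

which in both cases is smaller than the rate of the charging cycle.

Otherwise, by Proposition 3, it uses the two taps of rung $j$, the two cables, and a path from $a$ to $b$. If this path crosses the empty core, it contains at least five restricted arcs. The rate is then at most $D\kappa/(f+7)$, and we have $60/67<59/65$ and $4/7<3/5$.

The only other possibility is that the path uses two diodes and crosses the battery backward. The cycle then has at least $f+5$ visible arcs. By Proposition 2, its gain is at most $(D-1)\kappa$, with equality only for the charging cycle. □

The next proposition is what makes the expansion scheme irrelevant.

**Proposition 8** *In state (B) with $\tau<U$, suppose that either (i) $\tau<q$ and $P\subseteq F(\mathbf x)$ is arbitrary, or (ii) $P=\emptyset$. Then every cycle of maximum rate is a discharging cycle, and its rate is at least $125\kappa/L$.*

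**Proof.** Every cycle has gain below $(1+4+1/4)\kappa<6\kappa$. Let $W$ have maximum rate. We first show that $W$ lies in the union of the core, the diodes, and the battery.

In case (i), Proposition 4 gives a discharging cycle with ten arcs. The rate of $W$ is thus at least $\kappa/10\ge125\kappa/L$, and $W$ has fewer than 60 restricted arcs. It contains no empty link and crosses neither the idle motor nor the winding motor.

Nor does $W$ cross the active motor. A backward crossing would leave it with gain at most $\kappa-4\kappa<0$. After a forward crossing it could not leave the source rail of the clock, whose taps and ticks are saturated up to rung $j$.

Without motors and empty links, the source rail up to rung $j$ cannot be left, and the sink rail up to rung $j$ cannot be entered. A cycle through the higher parts of the rails would contain an empty link. Hence $W$ avoids the rails of the clock, and therefore also the two cables.

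In case (ii), Proposition 4 gives a discharging cycle with at most $120p$ arcs. The rate of $W$ is thus at least $\kappa/(120p)=125\kappa/L$. A cycle through a motor or one of the two cables has rate below $6\kappa/L$, and a cycle inside the clock has gain zero. The claim follows again.

In both cases, $W$ must cross the battery forward. By (B), it leaves $z$ for $a$ and enters $y$ from $b$, so its remainder is a forward crossing of the core.

The battery crossing is direct. Otherwise its gain is at most $\kappa/K$, which is too small in case (i). In case (ii), the direct crossing would increase the gain without adding arcs. Finally, the core crossing contains no empty link in case (i) and is a shortest one in case (ii). It is regular by Proposition 4. □

### 4.3 Phases

The primer brings the algorithm from its initialization to an uncontracted iteration.

**Proposition 9** *With any expansion scheme and any published or fixed marker, the first $q$ iterations saturate the primer. The next iteration has $P=\emptyset$ and $\hat\varepsilon\ge\kappa_0/4$.*

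**Proof.** Every cycle of positive gain in the primer has gain $\kappa_0$ and step 1. Until the primer is saturated, one of them has four arcs, and hence rate at least $\kappa_0/4\ge250\kappa_1$. Cycles elsewhere have gain below $182\kappa_1$. The first $q$ iterations thus take place in the primer, with rates in $\{\kappa_0,\kappa_0/2,\kappa_0/3,\kappa_0/4\}$.

The threshold starts at $\kappa_0$ and strictly decreases from phase to phase. At most three phases therefore end during these iterations. From iteration $n+1$ of a phase onward, every canceled primer cycle has four arcs and rate $\kappa_0/4$, so the end-phase test always has the same outcome. A phase that ends in the primer thus has at most $n+1$ iterations. Since $q\ge4n+3$, the phase in progress after iteration $q$ has already performed at least $n$ iterations. □

**Proposition 10** *Suppose that the marker is a published one, or a fixed one such that*

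$$K\ge\frac{50}{1-\gamma},\qquad\text{and}\qquad \gamma\le\frac1{4R}\ \text{ if }R>1. \tag{3}$$

*Then every run of CE from the initial flow, with any expansion scheme, follows the sequence of Section 4.1. In particular, it has $SR$ phases with more than $pq$ cancellations each.*

**Proof.** On winding and tick cycles, a published marker has $\gamma\le1/L$, so (3) holds in these iterations too. We prove by induction that the sequence is followed, that winding and tick cycles are canceled with $P=\emptyset$, and that, after the primer, exactly these cycles end phases. Proposition 9 starts the induction.

*Winding.* Proposition 5 selects the winding cycle. The threshold comes from the primer or the preceding round, so it is at least $8\kappa_{i-1}/(3L)=8K\kappa/(3L)$. The ratio of the rate to the threshold is below $50/K\le1-\gamma$, and the phase ends. For the rest of the round, $\hat\varepsilon<121\kappa/L$.

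*Charging and discharging.* A new phase begins in state (A), so Proposition 7 selects the charging cycle. In iterations $2,\dots,n$ of the phase we have $\tau\le n-2<q$, and Proposition 8(i) applies. Afterwards, Proposition 8(ii) applies until $\tau=U$. All these rates are at least $125\kappa/L>\hat\varepsilon$, so the phase does not end. Since $U>n$, its next iteration has $P=\emptyset$.

*Ticks.* Proposition 6 selects tick cycle $j$. For $j=2$, its rate is less than half of the threshold $121\kappa/(L+3)$. For $j\ge3$, the threshold is the rate of tick cycle $j-1$. Since $\ell\ge3L/(16R)$, the ratio of the two rates is

$$1-\frac{2\ell}{L+2\ell(j-1)+1}\ \le\ 1-\frac{4\ell}{3L}\ \le\ 1-\frac1{4R}.$$

In both cases the phase ends by (3). □

## 5 Complexity analysis

### 5.1 Lower bound

**Theorem 1** *Let $n$ be sufficiently large and $n\le m\le n^2$. In each case below, there is a network with at most $n$ nodes, at most $m$ arcs, integer data, and no multiarcs, together with a basic starting solution, on which the stated bound holds for every expansion scheme of Definition 1 and every tie-breaking rule.*

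*(a) With any published marker, CE performs $\Omega(m^2n^2)$ cancellations. It has $\Omega(mn)$ phases of $\Omega(mn)$ cancellations each.*

*(b) With a given fixed marker $\gamma\in[1/n,1)$, CE performs $\Omega(m^2n/\gamma)$ cancellations.*

*The implied constants are absolute.*

**Proof.** Let $p$ be the largest odd integer not exceeding $n/10^8$, and put

$$r=\min\left\{p,\left\lfloor\sqrt{m/184}\right\rfloor\right\},\qquad S=\lfloor q/2\rfloor.$$

For large $n$ we have $q\ge\min\{p^2,m/200\}\ge375000\,p=25L$. Also $p=\Theta(n)$ and $q=\Theta(m)$. By (2), the network has $\Theta(n)$ nodes and $\Theta(m)$ arcs, within the stated limits.

For (a), take $R=p$ and $K=1000$. For (b), take $K=\max\{1000,\lceil50/(1-\gamma)\rceil\}$, and let $R$ be the largest odd integer not exceeding $\max\{1,\min\{p,1/(4\gamma)\}\}$. Then (3) holds, and $R=\Omega(1/\gamma)$ because $1/\gamma\le n$. In both cases (1) holds and Proposition 10 gives the result. □

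Most of these cancellations have $P=\emptyset$. The dynamic program of Karp (1978), which the published analysis uses for pricing, takes $\Theta(mn)$ time on the full residual network. With this pricing and a published marker, CE therefore takes $\Omega(m^3n^3)$ time. This contradicts Theorem 1 of Gauthier et al. (2017).

**Remark** The gap lies in the proof of their Proposition 13. Once $P=\emptyset$, a jump does occur within $O(m)$ cancellations. However, it is a jump relative to the minimum mean cost at the moment the network became uncontracted. The end-phase test compares with the threshold recorded *before* the contraction. In our network, iteration $n+1$ of a phase that starts with a charging cycle has rate $\kappa/10$, while the threshold is below $121\kappa/L$. The two differ by a factor $\Omega(n)$.

**Remark** Large costs are not needed to separate CE from MMCC. Taking $S=1$ in part (a) gives $\Omega(mn^2)$ cancellations with costs bounded by a constant. On such integer costs, MMCC performs $O(mn\log n)$ cancellations (Goldberg and Tarjan 1989).

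### 5.2 Upper bound

We now consider an arbitrary instance. Let $\mathbf x^k$, $P^k$, $W^k$, and $\varepsilon^k>0$ be the solution, hidden set, cycle, and rate of iteration $k$. Eliminating cycles of free arcs creates no new residual arc.

**Proposition 11** *(a) Every cycle of $G(\mathbf x^k)$ or $G(\mathbf x^{k+1})$ has gain at most $n\varepsilon^k$.*

*(b) If $P^{k+1}\subseteq P^k$, then $\varepsilon^{k+1}\le\varepsilon^k$.*

*(c) Suppose that iterations $k,\dots,k+m$ lie in one phase, that $P^k\supseteq\dots\supseteq P^{k+m}$, and that each of their cycles has at most $\Lambda$ visible arcs. Then $\varepsilon^{k+m}\le(1-1/\Lambda)\varepsilon^k$.*

**Proof.** By duality for the pricing problem (Gauthier et al. 2017, Proposition 9), there are potentials under which hidden arcs have reduced cost zero and all residual arcs have reduced cost at least $-\varepsilon^k$. Equality holds on the visible arcs of $W^k$. Any residual arc created by the cancellation is the reverse of one of these, and so has positive reduced cost. This proves (a) and (b).

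For (c), keep these potentials. Call an arc *marked* if it is hidden or has a residual arc of negative reduced cost. Suppose that all visible arcs of a canceled cycle have negative reduced cost. The cancellation then creates only residual arcs of positive reduced cost, so no arc becomes marked. An arc that limits the step ceases to be marked. This can happen at most $m$ times in a row.

Consider the first iteration in $k,\dots,k+m$ in which it does not happen. All residual arcs still have reduced cost at least $-\varepsilon^k$, and one visible arc of the cycle has nonnegative reduced cost. The rate is at most $(1-1/\Lambda)\varepsilon^k$, and (b) completes the proof. □

Say that a rate, or its iteration, has *level* $j\in\mathbb Z$ if the rate lies in $(2^{j-1},2^j]$. The next estimate adapts the use of optimal potentials by Radzik and Goldberg (1994). It does not require the rates to be monotone.

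**Proposition 12** *There are numbers $\Lambda_j\ge0$ with $\sum_j\Lambda_j\le4mn$ such that every cycle canceled at level $j$ has at most $\Lambda_j$ visible arcs.*

**Proof.** Fix an optimal solution $\mathbf x^*$ and optimal potentials, with reduced costs $c^*_e$. Put

$$\Lambda_j=2^{1-j}\sum_{e:\ |c^*_e|\le n2^j}|c^*_e|,$$

where $e$ ranges over the original arcs. Summing a geometric series, each arc contributes at most $4n$ to $\sum_j\Lambda_j$.

Let iteration $k$ have level $j$, and let $e$ be a residual arc of $G(\mathbf x^k)$ with $c^*_e<0$. By complementary slackness, $e$ is absent from $G(\mathbf x^*)$. A conformal cycle decomposition of $\mathbf x^*-\mathbf x^k$ therefore contains a cycle of $G(\mathbf x^k)$ through $e$ whose reverse lies in $G(\mathbf x^*)$. All arcs of this cycle have nonpositive reduced cost, so its gain is at least $|c^*_e|$. Proposition 11(a) gives $|c^*_e|\le n2^j$.

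Consequently the gain of $W^k$ is at most $2^{j-1}\Lambda_j$. Its rate exceeds $2^{j-1}$, which proves the claim. □

**Theorem 2** *With a nested scheme and a marker whose jumps are all at least $\gamma\in(0,1)$, CE performs at most*

$$8m^2n\left(2+\frac{\ln(2n)}{-\ln(1-\gamma)}\right)$$

*cancellations. With a published marker, this is $O(m^2n^2\log n)$. With a published marker and an arbitrary expansion scheme, CE performs $O(m^2n^3\log n)$ cancellations.*

**Proof.** First let the scheme be nested. Rates do not increase within a phase, so its iterations of level $j$ are consecutive. If there are any, then $\Lambda_j\ge1$. Since $(1-1/\Lambda_j)^{\lceil\Lambda_j\rceil}<1/2$, Proposition 11(c) bounds their number by $m\lceil\Lambda_j\rceil\le2m\Lambda_j$.

Let $\hat\varepsilon^h$ be the threshold of phase $h$, and suppose that phases $h<h'$ both contain an iteration of level $j$. The last rate of phase $h$ is its smallest, so $\hat\varepsilon^{h+1}\le2^j$. By Proposition 11(a) and (b), all rates in phase $h'$ are at most $n\hat\varepsilon^{h'}$. Hence

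$$\frac{2^{j-1}}{n}<\hat\varepsilon^{h'}\le(1-\gamma)^{h'-h-1}\,2^j. \tag{4}$$

At most $2+\ln(2n)/(-\ln(1-\gamma))$ phases therefore meet level $j$. Multiplying by $2m\Lambda_j$ and summing over $j$ proves the first bound. For a published marker, take $\gamma=1/n$.

Now let the scheme be arbitrary. By Proposition 11(a), the rate grows by at most a factor $n$ per iteration. It does not grow after the first $n$ iterations of a phase, because $P=\emptyset$ from then on. All rates in phase $h'$ are thus at most $n^n\hat\varepsilon^{h'}$. The count above applies to the iterations after the first $n$ of each phase, with $n^n$ replacing $n$ in (4), and gives $O(m^2n^3\log n)$.

Finally, at most $4mn$ levels occur, and each contains at most $n$ thresholds. There are thus $O(mn^2)$ phases, whose first $n$ iterations add $O(mn^3)$ cancellations. □

Combining the two theorems gives the following.

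**Corollary 1** *For large $n$, $n\le m\le n^2$, and any nested scheme, the worst-case number of cancellations of CE satisfies the bounds of Table 2.*

Table 2: Worst-case number of cancellations with a nested scheme

| End-phase marker | Lower bound | Upper bound |
|---|---|---|
| Published | $\Omega(m^2n^2)$ | $O(m^2n^2\log n)$ |
| Fixed, $1/n\le\gamma<1$ | $\Omega(m^2n/\gamma)$ | $O(m^2n\log n/\gamma)$ |
| Fixed, $1-\gamma\le n^{-\delta}$ for a constant $\delta>0$ | $\Omega(m^2n)$ | $O(m^2n)$ |

## 6 Conclusion

CE is strongly polynomial, but with its published markers its worst-case number of cancellations exceeds that of MMCC by a factor of order at least $n$. No choice of expansion scheme removes this loss. For nested schemes, the worst case is determined, up to a logarithmic factor, by the jump that triggers the next contraction. Requiring each phase to divide the threshold by $n$ restores the announced $O(m^2n)$ cancellations and $O(m^3n^2)$ time for these schemes, and no fixed marker gives asymptotically fewer cancellations.

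We have not closed the factor $\log n$ in the first two rows of Table 2. It also remains open whether schemes that are not nested can be substantially slower. Finally, our lower bound uses the return to the full residual network after $n$ iterations of a phase, so variants without this rule would need a different construction.

## References

Kamiel Cornelissen and Bodo Manthey. Smoothed analysis of the minimum-mean cycle canceling algorithm and the network simplex algorithm. Journal of Graph Algorithms and Applications, 24(3):397–421, 2020.

Jean Bertrand Gauthier, Jacques Desrosiers, and Marco E. Lübbecke. A strongly polynomial Contraction-Expansion algorithm for network flow problems. Computers & Operations Research, 84:16–32, 2017. Numbering follows Les Cahiers du GERAD G–2016–18, revised February 2017.

Andrew V. Goldberg and Robert E. Tarjan. Finding minimum-cost circulations by canceling negative cycles. Journal of the ACM, 36(4):873–886, 1989.

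Richard M. Karp. A characterization of the minimum cycle mean in a digraph. Discrete Mathematics, 23(3):309–311, 1978.

Tomasz Radzik and Andrew V. Goldberg. Tight bounds on the number of minimum-mean cycle cancellations and related results. Algorithmica, 11(3):226–242, 1994.

Norman Zadeh. Theoretical efficiency of the Edmonds-Karp algorithm for computing maximal flows. Journal of the ACM, 19(1):184–192, 1972.
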